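\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\supp}{\operatorname{supp}}

\title{Smoothed Analysis of Nash Equilibrium Computation:\\ Subexponential Algorithms and Matching Lower Bounds}
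\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nash equilibria in the bounded-density smoothed model of Attias, Dagan, Daskalakis, Yao and Zampetakis. For a constant number of players with $n$ actions each and a constant density parameter, they compute an $\eps$-Nash equilibrium in expected time $2^{O(n)}\log(1/\eps)$. Under the same assumption we obtain $2^{O(n/\log n)}\log\log(1/\eps)$. For the main example of the model, a worst-case game with independent action costs of bounded density, we obtain $2^{O(n^{2/3})}\log\log(1/\eps)$. For any number $m$ of players and cost densities at most $M$, we obtain $2^{O(m(Mn)^{2/3})}\log(1/\eps)$, where the previous bound was $(O(mM))^{mn}\log(m/\eps)$.

The algorithms are deterministic and approximate every equilibrium of the game. For that task the exponents $n/\log n$ and $m(Mn)^{2/3}$ (for $2\le M\le\sqrt n$) are optimal up to constant factors, unconditionally. For finding one equilibrium, they are optimal up to factors $n^{o(1)}$ under the PCP and exponential-time conjectures for PPAD, already for two players and constant $M$.
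\end{abstract}

\tableofcontents

\section{Introduction}

Every finite game has a Nash equilibrium~\cite{Nash}, but computing one is PPAD-complete~\cite{DGP,CDT}. With a constant number of players and $n$ actions per player, an $\eps$-Nash equilibrium can be found in time $2^{O(\log^2n/\eps^2)}$ by searching over sparse strategies~\cite{LMM}, or in time $2^{O(n)}\mathrm{poly}(\log(1/\eps))$ by real algebraic methods~\cite{LM}. At high accuracy, the known worst-case bounds are exponential in $n$.

Smoothed analysis~\cite{ST} asks how much of this cost remains after the input is randomly perturbed. Attias, Dagan, Daskalakis, Yao and Zampetakis~\cite{ADDYZ} consider random $m$-player games in which, at each mixed profile, the $mn$ deviation payoffs have joint density at most $M^{mn}$. Their main theorem for games gives expected time proportional to
\begin{equation}\label{eq:old}
(\cC mM)^{mn}\log(m/\eps),
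\end{equation}
where $\cC$ is a universal constant. They prove a similar bound for Brouwer fixed points and show that there the exponential dependence on the dimension is necessary. For games they give no such lower bound.

\begin{question}\label{q:1}
Does bounded density allow equilibria to be computed to high accuracy in expected time $2^{o(n)}$?
\end{question}

The main example in~\cite{ADDYZ} is an arbitrary game in which each action receives an independent random cost. The bound~\eqref{eq:old} does not use independence.

\begin{question}\label{q:2}
What is the correct exponent for independent action costs of bounded density?
\end{question}

\paragraph{This Work.} We answer both questions. For constant $m$ and $M$, the results are as follows.
\begin{itemize}
\item \textbf{Bounded Density (Theorem~\ref{ithm:general}).} Under the assumption of~\cite{ADDYZ} alone, expected time $2^{O(n/\log n)}\log\log(1/\eps)$ suffices.
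\item \textbf{Independent Action Costs (Theorem~\ref{ithm:marginal}).} Expected time $2^{O(n^{2/3})}\log\log(1/\eps)$ suffices. The same method removes the factor $m^{mn}$ from~\eqref{eq:old} when $m$ grows.
\item \textbf{Lower Bounds (Theorem~\ref{ithm:lower}).} Both exponents match the number of well-separated equilibria that such games can have. Conditional lower bounds apply to finding a single equilibrium.
\end{itemize}

\paragraph{Relationship Between the Two Algorithms.} The first algorithm tolerates arbitrary correlations, and its analysis is short. The second uses density bounds on small sets of payoffs, and needs a new discretization to reach the exact exponent. The lower bounds show that the two models have different complexities. We do not revisit the fixed-point results of~\cite{ADDYZ}.

\subsection{Main Results}

A game has $m\ge2$ players, $n\ge2$ actions per player, and payoffs $u_i:[n]^m\to[0,1]$. For a mixed profile $x\in(\Delta_n)^m$, let
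\[
U_{i,a}(x)=u_i(a,x_{-i}),\qquad \reg(x)=\max_{i,a}\bigl(U_{i,a}(x)-u_i(x)\bigr).
\]
The profile is an \emph{$\eps$-Nash equilibrium} if $\reg(x)\le\eps$. Distances between profiles are $\|x-y\|_1=\sum_i\|x_i-y_i\|_1$. Throughout, $0<\eps\le1$, $\log$ is binary, $\|\cdot\|$ is Euclidean, and $\cC$ is a universal constant that may increase between occurrences.

\begin{definition}[Listing equilibria]
A finite list of $\eps$-Nash equilibria is \emph{complete} if every exact equilibrium is within distance $\eps$ of an entry. An algorithm \emph{lists the equilibria to accuracy $\eps$} if it returns a nonempty list of $\eps$-Nash equilibria on every game, and the list is complete with probability one over the game.
\end{definition}

\paragraph{Smoothed Analysis Models.} The first assumption is Assumption~1.18 of~\cite{ADDYZ}. The second is a two-parameter extension.

\begin{assumption}[Bounded Density]\label{asm:joint}
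For some $M\ge1$ and every profile $x$, the vector $(U_{i,a}(x))_{i,a}\in[0,1]^{mn}$ has density at most $M^{mn}$.
\end{assumption}

\begin{assumption}[Bounded Marginals]\label{asm:marginal}
For some $K,\phi\ge1$, every profile $x$ and every nonempty $S\subseteq[m]\times[n]$, the vector $(U_{i,a}(x))_{(i,a)\in S}$ has density at most $K\phi^{|S|}$.
\end{assumption}

Integrating out coordinates shows that Assumption~\ref{asm:joint} implies Assumption~\ref{asm:marginal} with $K=M^{mn}$ and $\phi=1$.

\begin{example}[Independent action costs]\label{ex:costs}
Let $u_i(a)=\bar u_i(a)-c_{i,a_i}\in[0,1]$, where $\bar u$ is a fixed baseline game and the costs $c_{i,a}$ are independent with densities at most $M$. Then $U_{i,a}(x)$ is a constant minus $c_{i,a}$, so Assumption~\ref{asm:marginal} holds with $K=1$ and $\phi=M$.
\end{example}

\begin{theorem}[Bounded density; informal version of Theorem~\ref{thm:general}]\label{ithm:general}
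Fix $m$. Under Assumption~\ref{asm:joint}, a deterministic algorithm lists the equilibria to accuracy $\eps$ in expected time
\[
(2M)^{O(n/\log n)}\log\log(4/\eps).
\]
\end{theorem}

\begin{theorem}[Bounded marginals; informal version of Theorem~\ref{thm:marginal}]\label{ithm:marginal}
Under Assumption~\ref{asm:marginal}, for all $m$ and $n$, a deterministic algorithm lists the equilibria to accuracy $\eps$ in expected time
\[
K\exp\bigl(\cC m(\phi n)^{2/3}\bigr)\log(2/\eps).
\]
For fixed $m$, expected time $K\,2^{O((\phi n)^{2/3})}\log\log(4/\eps)$ also suffices.
\end{theorem}

Thus the factor $(\cC mM)^{mn}$ in~\eqref{eq:old} can always be replaced by $M^{mn}e^{\cC mn^{2/3}}$, and for independent costs by $e^{\cC m(Mn)^{2/3}}$. For two players, both theorems give exact equilibria, with no factor depending on $\eps$.

\begin{theorem}[Lower bounds; informal version of Theorems~\ref{thm:count} and~\ref{thm:hard}]\label{ithm:lower}
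A complete list can require $2^{\Omega(mn/\log n)}$ entries under Assumption~\ref{asm:joint} with $M=8$. With independent uniform costs and $2\le M\le\sqrt n$, it can require $2^{\Omega(m(Mn)^{2/3})}$ entries in expectation. Under Conjecture~\ref{conj}, finding one approximate equilibrium of a two-player game takes expected time $2^{n^{1-o(1)}}$ and $2^{n^{2/3-o(1)}}$ in the two models, respectively.
\end{theorem}

\begin{remark}[Model of computation]
As in~\cite{ADDYZ}, real arithmetic and comparisons have unit cost, and expectations are over the game. We assume that the payoff tables are given. If one has only the subroutine of~\cite{ADDYZ}, which computes $(U_{i,a}(x))_{i,a}$ in time $T$, then calls at the pure profiles recover the tables. This adds $Tn^m$ to each bound. The algorithms do not need to know $M$, $K$ or $\phi$.
\end{remark}

\subsection{Proof Overview for Theorem~\ref{ithm:general}}

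The algorithm of~\cite{ADDYZ} tries every support, which already costs about $2^{mn}$. We use a coarse approximation to discard most actions first. For $\delta\approx n^{-1/4}$, sampling gives a fixed family of $2^{O(\sqrt n\log^2n)}$ profiles that approximates the deviation payoffs of every equilibrium within $\delta$. The support of an equilibrium consists of $2\delta$-best responses to its approximation.

At a fixed profile, having $s$ such responses requires $s-m$ near-ties. This has probability at most $(2M)^{mn}(4\delta)^{s-m}$, which decays rapidly once $s$ exceeds a multiple of $n/\log n$. The subgame on these responses can be solved algebraically in time $2^{O(s)}$. Almost surely it has finitely many equilibria, so we can find all of them and test each in the full game.

\subsection{Proof Overview for Theorem~\ref{ithm:marginal}}

We keep a central idea of~\cite{ADDYZ}: refine a fixed grid, prune points whose support payoffs are not nearly tied, and cancel the grid size against the survival probability. We change the grid, the test and the treatment of supports.

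\paragraph{The grid.} A strategy $p$ is represented by an integer vector near $q\sqrt p$. On a support of size $r$ there are about $q^{r-1}(\cC/\sqrt r)^r$ such vectors. We give a random rounding to this grid that changes each payoff by $O(1/q)$ in root mean square, whatever $m$ and $n$ are.

\paragraph{The test.} Rounding controls the errors only on average, so we test ties on average over actions and players. For one player, a grid point passes with probability about $(\cC\phi)^rq^{-(r-1)}$. The powers of $q$ cancel, and summing over supports gives
\[
\sum_r\binom nr\Bigl(\frac{\cC\phi}{\sqrt r}\Bigr)^r\le\exp\bigl(O((\phi n)^{2/3})\bigr).
\]

\paragraph{The supports.} New actions enter as the grid is refined. A candidate therefore carries a guess for its next support, and the guess is tested at the current point. The passing guesses can be generated in polynomial time each, so the search never enumerates all supports.

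\subsection{Further Related Work}

Sparse approximation by sampling is due to Alth\"ofer~\cite{Alt} and Lipton, Markakis and Mehta~\cite{LMM}; multiplayer versions appear in~\cite{HRS,BBP}. Rounding equilibria of many-player games to a grid is studied in~\cite{AB}. Our algebraic step follows Lipton and Markakis~\cite{LM}. The factor $\log\log(1/\eps)$ comes from Renegar's algorithm~\cite{Ren} and does not depend on smoothing; the new part of our bounds is the exponent. The variance bound for our rounding uses tensorization of maximal correlation~\cite{Wit}.

Independent noise on all payoff \emph{entries} leaves the problem PPAD-hard under randomized reductions~\cite{CDT,BBHR}. Such noise averages out under mixed strategies and does not give constant density parameters, so we claim no subexponential bound for it. Games with independent Gaussian entries have exponentially many equilibria in expectation~\cite{MB}.

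Our conditional lower bounds are short reductions from a theorem of Golowich~\cite{Gol}, using the standard link between smoothed and approximate computation~\cite{CDT}. Golowich also uses Hadamard matrices to gain a square-root factor in the payoff scale, as we do in Section~\ref{sec:count}. Duplication of actions is used in~\cite{BBHR}.

\paragraph{Organization.} Sections~\ref{sec:general} and~\ref{sec:marginal} prove the two upper bounds. Section~\ref{sec:lower} proves the lower bounds.

\section{Smoothed Analysis under Bounded Density via Screening}\label{sec:general}

\subsection{Notation}

We identify a tuple $S=(S_1,\dots,S_m)$ of subsets of $[n]$ with a subset of $[m]\times[n]$, so $|S|=\sum_i|S_i|$. It is a \emph{support profile} if every $S_i$ is nonempty. Let $\Delta(S)$ be the polytope of profiles supported within $S$; its dimension is $|S|-m$. Changing one player's strategy at a time gives
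\begin{equation}\label{eq:lip}
|U_{i,a}(x)-U_{i,a}(y)|\le\tfrac12\|x-y\|_1,\qquad |\reg(x)-\reg(y)|\le\|x-y\|_1.
\end{equation}
Call a game \emph{tame} if, for every support profile $A$, the set
\[
Z_A=\{x\in\Delta(A):U_{i,a}(x)=U_{i,a'}(x)\text{ for all }i\text{ and }a,a'\in A_i\}
\]
is finite. Every subgame of a tame game has finitely many equilibria, since each lies in some $Z_A$.

\subsection{The screening algorithm}

The following subroutine converts candidate supports into equilibria. We construct it in Section~\ref{sec:finish}.

\begin{lemma}[Finishing]\label{lem:finish}
There are a universal constant $\cC_0$ and a deterministic procedure $\textsc{Finish}(\mathcal S,\eps)$ with the following property. Suppose $\mathcal S$ is a family of support profiles and every equilibrium lies in $\Delta(S)$ for some $S\in\mathcal S$. Then the procedure returns a nonempty list of $\eps$-Nash equilibria. On a tame game the list is complete, and the time is at most
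\[
n^{\cC m}\log\log(4/\eps)\sum_{S\in\mathcal S}m^{\cC_0|S|}.
\]
For $m=2$, the same holds with exact equilibria and without the factor depending on $\eps$.
\end{lemma}

A profile is \emph{$k$-uniform} if all its probabilities are multiples of $1/k$. There are at most $n^{mk}$ such profiles.

\begin{algorithm}[ht]
\caption{Screen actions and solve subgames}\label{alg:screen}
\begin{algorithmic}[1]
\State $\delta\gets1/\lceil n^{1/4}\rceil$, \ $k\gets m\delta^{-2}\lceil\log(2mn)\rceil$, \ $\mathcal S\gets\varnothing$
\ForAll{$k$-uniform profiles $y$}
\State add $S(y)=\{(i,a):U_{i,a}(y)\ge\max_{a'}U_{i,a'}(y)-2\delta\}$ to $\mathcal S$
\EndFor
\State \Return $\textsc{Finish}(\mathcal S,\eps)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
There is a universal constant $\cC$ such that, under Assumption~\ref{asm:joint} and for $n\ge m^{\cC}$, Algorithm~\ref{alg:screen} lists the equilibria to accuracy $\eps$ in expected time at most
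\[
(2M)^{\cC mn\log m/\log n}\log\log(4/\eps).
\]
For $m=2$ it lists them exactly, without the last factor.
\end{theorem}

For fixed $m$, the finitely many smaller values of $n$ are handled by applying \textsc{Finish} to the full game.

\subsection{Correctness of the algorithm}

\begin{lemma}[Screening keeps every support]\label{lem:sample}
For every equilibrium $x^\star$, some $k$-uniform profile $y$ has $\supp(x^\star)\subseteq S(y)$.
\end{lemma}

\begin{proof}
Let $y_j$ be the empirical distribution of $k$ samples from $x_j^\star$, with all samples independent. By multilinearity, $\E U_{i,a}(y)=U_{i,a}(x^\star)$. Changing one sample changes $U_{i,a}(y)$ by at most $1/k$. The bounded differences inequality~\cite{McD} gives
\[
\PP\bigl[|U_{i,a}(y)-U_{i,a}(x^\star)|>\delta\bigr]\le2e^{-2\delta^2k/m}\le2(2mn)^{-2}.
\]
By a union bound, some $y$ has all $mn$ errors at most $\delta$. Every best response to $x^\star$ then belongs to $S(y)$.
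\end{proof}

The next lemma adapts the classical covering argument for zeros of random fields with bounded density.

\begin{lemma}[Finitely many ties]\label{lem:tame}
Under Assumption~\ref{asm:marginal}, and hence under Assumption~\ref{asm:joint}, the game is almost surely tame.
\end{lemma}

\begin{proof}
Fix $A$ and put $R=|A|-m$. For $0<\rho\le1$, fix a $\rho$-net of $\Delta(A)$ with at most $c\rho^{-R}$ points, where $c$ depends only on $m,n$. Let $X_\rho$ count the net points $y$ with
\[
|U_{i,a}(y)-U_{i,\min A_i}(y)|\le\rho\qquad\text{for all }(i,a)\in A.
\]
These inequalities define a subset of $[0,1]^A$ of volume at most $(2\rho)^R$. Hence $\E X_\rho\le cK\phi^{mn}2^R$. By~\eqref{eq:lip}, every net point within $\rho$ of $Z_A$ is counted. So $|Z_A|\le\liminf_jX_{1/j}$, and the right side is almost surely finite by Fatou's lemma. There are finitely many $A$.
\end{proof}

\subsection{Bounding the number of surviving actions}

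\begin{lemma}[Exponential moment]\label{lem:moment}
Let $s_0=m+\lceil8mn\log(2M)/\log n\rceil$ and $1\le b\le n^{1/8}/4$. Under Assumption~\ref{asm:joint}, every fixed profile $y$ satisfies $\E\,b^{|S(y)|}\le2b^{s_0}$.
\end{lemma}

\begin{proof}
Fix a support profile $S$ of size $s$. If $S(y)=S$, then $|U_{i,a}(y)-U_{i,\min S_i}(y)|\le2\delta$ for all $(i,a)\in S$. This confines the payoff vector to a set of volume at most $(4\delta)^{s-m}$. Summing over at most $2^{mn}$ sets $S$ gives
\[
\PP[|S(y)|=s]\le(2M)^{mn}(4\delta)^{s-m}.
\]
We have $4\delta b\le n^{-1/8}\le1/4$ and $(2M)^{mn}n^{-(s_0-m)/8}\le1$. Therefore
\[
\E\,b^{|S(y)|}\le b^{s_0}+b^m(2M)^{mn}\sum_{s>s_0}n^{-(s-m)/8}\le b^{s_0}+b^m\le2b^{s_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Correctness follows from Lemmas~\ref{lem:finish}, \ref{lem:sample} and~\ref{lem:tame}. If $n\ge m^{8\cC_0+16}$, Lemma~\ref{lem:moment} applies with $b=m^{\cC_0}$. The profiles $y$ do not depend on the game, so the expected time is at most
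\[
n^{\cC m}\,n^{mk}\,m^{\cC_0s_0}\log\log(4/\eps).
\]
Since $m\le n^{1/4}$, the first two factors have logarithm $O(m^2\sqrt n\log^2n)=O(mn/\log n)$. Also $s_0=O(mn\log(2M)/\log n)$. This gives the bound. For $m=2$, use the exact version of \textsc{Finish}.
\end{proof}

\subsection{Proof of the finishing lemma}\label{sec:finish}

We use the following special case of Renegar's approximation theorem.

\begin{theorem}[Renegar~\cite{Ren}]\label{thm:renegar}
Let $P$ be a real polynomial of degree at most $d\ge2$ in $l$ variables whose real zeros have norm at most $r$, and let $0<\eta<r$. In $d^{O(l)}\log\log(3+r/\eta)$ real operations, one can compute a finite set that contains a point within Euclidean distance $\eta$ of each connected component of the real zero set of $P$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
Fix $S\in\mathcal S$ and let $s=|S|\ge m$. In variables $x,y,w\in\R^S$ and $v\in\R^m$, consider the equations
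\[
\sum_{a\in S_i}x_{i,a}=1,\qquad x_{i,a}=y_{i,a}^2,\qquad v_i-U_{i,a}(x)=w_{i,a}^2,\qquad y_{i,a}w_{i,a}=0\qquad((i,a)\in S).
\]
Their real solutions project onto the equilibria of the subgame $S$. Each equilibrium has finitely many preimages, with all coordinates in $[-1,1]$. Let $P$ be the sum of the squared residuals. It has at most $4s$ variables and degree at most $2m$, and can be written down in time $2^{O(s)}$.

Apply Theorem~\ref{thm:renegar} with $r=2s$ and $\eta=\eps/(2s)$. For each output, take its $x$-part, replace negative entries by zero, and normalize each player's vector; discard the output if one of these vectors is zero. Keep the resulting profile if its regret in the full game is at most $\eps$. This check takes time $n^{O(m)}$, so processing all of $\mathcal S$ takes the stated time.

Suppose an output is within $\eta$ of a zero with $x$-part $x^\star$. After negative entries are removed, its $\ell_1$ error is at most $\sqrt s\,\eta\le\eps/2$. It is therefore not discarded, and normalization at most doubles the error. If $x^\star$ is an equilibrium of the full game, the profile is kept, by~\eqref{eq:lip}.

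On a tame game every zero of $P$ is its own component. Every equilibrium of the full game is an equilibrium of some subgame $S\in\mathcal S$, so the list is complete, and in particular nonempty. If the list is empty, repeat the procedure with $S=[m]\times[n]$. All zeros now correspond to equilibria of the full game, so some profile is kept.

For $m=2$, consider instead each support profile $A\subseteq S$. The tie and normalization equations for $A$ are linear. An equilibrium with support $A$ lies in the relative interior of $\Delta(A)$, so if $Z_A$ is finite it is the unique solution of these equations. Solve each system by Gaussian elimination and keep the unique solutions that are equilibria. If there are none, run the Lemke--Howson algorithm~\cite{LH} with lexicographic tie-breaking.
\end{proof}

\section{Smoothed Analysis under Bounded Marginals via Square-Root Grids}\label{sec:marginal}

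\subsection{Notation}

A \emph{grid point} is an array $z\in\mathbb Z_{\ge0}^{m\times n}$ whose rows $z_i$ are nonzero. It represents the profile $\pi(z)$ given by $\pi(z)_i(a)=z_{i,a}^2/\|z_i\|^2$. Write $A_i(z)=\supp(z_i)$ and $A(z)=(A_1(z),\dots,A_m(z))$. We compare each payoff with that of the anchor action $\min A_i(z)$:
\[
d_{i,a}(z)=\bigl|U_{i,a}(\pi(z))-U_{i,\min A_i(z)}(\pi(z))\bigr|.
\]
For $J\subseteq[n]$, let $d_i(z,J)$ be the average of $d_{i,a}(z)$ over $a\in J$, with $d_i(z,\varnothing)=0$.

\subsection{The refinement algorithm}

A \emph{candidate} is a pair $(z,B)$, where $z$ is a grid point and $B\subseteq[m]\times[n]$ is a guess for the support at the next level. At scale $q\ge1$, the score of player $i$ is
\begin{equation}\label{eq:score}
\sigma_i(z,B)=\frac{(\|z_i\|^2-q^2)^2}{\|z_i\|^2}+q^2d_i(z,A_i(z))^2+q^2d_i(z,B_i)^2+\frac{|B_i|}{q^2}.
\end{equation}
The first term is at least $(\|z_i\|-q)^2$. The candidate \emph{passes at scale $q$} if $\sum_i\sigma_i(z,B)\le47m$. The test is designed around the following lemma, proved in Section~\ref{sec:round}.

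\begin{lemma}[Square-root rounding]\label{lem:round}
Fix a game, a profile $x$ and $q\ge1$. There is a random grid point $Z$ with independent rows such that, for all $i$ and $a$:
\begin{enumerate}
\item[(a)] $|Z_{i,a}-q\sqrt{x_i(a)}|<1$ always; in particular $A(Z)\subseteq\supp(x)$;
\item[(b)] $\E\bigl[(\|Z_i\|^2-q^2)^2/\|Z_i\|^2\bigr]\le1$;
\item[(c)] $\E\bigl[(U_{i,a}(\pi(Z))-U_{i,a}(x))^2\bigr]\le3/(2q^2)$.
\end{enumerate}
\end{lemma}

The \emph{children} of $(z,B)$ are the grid points $z'$ with $A(z')=B$ and $\|z'-2z\|_\infty\le2$. There are at most $5^{|B|}$ of them.

\begin{algorithm}[ht]
\caption{Refine square-root grids}\label{alg:grid}
\begin{algorithmic}[1]
\State $D\gets\lceil\log(4m\sqrt n/\eps)\rceil$
\State $\mathcal F_0\gets$ all grid points with $\sum_i\|z_i\|^2\le28m$
\For{$t=0,\dots,D$}
\State $\mathcal P_t\gets$ all candidates $(z,B)$ with $z\in\mathcal F_t$ that pass at scale $q_t=2^t$
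\State if $t<D$, let $\mathcal F_{t+1}$ be the set of children of members of $\mathcal P_t$
\EndFor
\State \Return all $\pi(z)$ with $z\in\mathcal F_D$ and $\reg(\pi(z))\le\eps$
\end{algorithmic}
\end{algorithm}

The \emph{algebraic variant} uses $D=\lceil\log\sqrt n\rceil$. It returns $\textsc{Finish}(\mathcal S,\eps)$, where $\mathcal S$ consists of the support profiles $B$ occurring in $\mathcal P_D$.

\begin{theorem}\label{thm:marginal}
Let $m,n\ge2$ and suppose Assumption~\ref{asm:marginal} holds.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:grid} returns a complete list of $\eps$-Nash equilibria on every game. Its expected time is at most $K\exp(\cC m(\phi n)^{2/3})\log(2/\eps)$.
\item[(ii)] The algebraic variant lists the equilibria to accuracy $\eps$ in expected time at most $K\exp(m^{\cC}(\phi n)^{2/3})\log\log(4/\eps)$. For $m=2$ it lists them exactly, without the last factor.
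\end{enumerate}
\end{theorem}

\subsection{Correctness of the algorithm}

\begin{lemma}[Every equilibrium has a surviving chain]\label{lem:chain}
Suppose $q_D\ge\sqrt n$. For every equilibrium $x^\star$ there is $(z,B)\in\mathcal P_D$ with $B=\supp(x^\star)$ and $\|z-q_D\sqrt{x^\star}\|_\infty<1$, where the square root is entrywise.
\end{lemma}

\begin{proof}
We choose candidates $(z^t,B^t)$ for $t=D,D-1,\dots,0$, maintaining
\begin{equation}\label{eq:inv}
B^t\subseteq\supp(x^\star),\qquad |B^t|\le34mq_t^2.
\end{equation}
This holds for $B^D=\supp(x^\star)$.

Given $B^t$, let $Z$ be the rounding of $x^\star$ at scale $q=q_t$. Any two actions $a,a'\in\supp(x_i^\star)$ have equal payoffs at $x^\star$, so Lemma~\ref{lem:round}(c) gives
\[
\E\bigl[(U_{i,a}(\pi(Z))-U_{i,a'}(\pi(Z)))^2\bigr]\le6/q^2.
\]
These payoffs do not depend on $Z_i$, so the same bound holds conditionally on $Z_i$. Conditioning on $Z_i$ fixes $A_i(Z)\subseteq\supp(x_i^\star)$ and the anchor. By Jensen's inequality, the second and third terms of $\sigma_i(Z,B^t)$ each have expectation at most $6$. The first has expectation at most $1$, by Lemma~\ref{lem:round}(b).

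Choose a realization $z^t$ for which these three terms, summed over players, are at most $13m$. By~\eqref{eq:inv}, the candidate $(z^t,B^t)$ passes. Moreover,
\[
|A(z^t)|\le\sum_i\|z_i^t\|^2\le2mq_t^2+2\sum_i(\|z_i^t\|-q_t)^2\le2mq_t^2+26m.
\]
For $t\ge1$ the right side is at most $34mq_{t-1}^2$, so $B^{t-1}=A(z^t)$ satisfies~\eqref{eq:inv}. For $t=0$ it is $28m$, so $z^0\in\mathcal F_0$.

By Lemma~\ref{lem:round}(a), the entries of $z^{t+1}-2z^t$ are integers of absolute value less than $3$. Hence $z^{t+1}$ is a child of $(z^t,B^t)$. Forward induction gives $(z^t,B^t)\in\mathcal P_t$ for every $t$.
\end{proof}

\subsection{Bounding the number of surviving candidates}

The next bound covers all passing candidates, whether or not the algorithm reaches them. We therefore apply the density assumption only at fixed profiles.

\begin{lemma}[Weighted count]\label{lem:count}
Under Assumption~\ref{asm:marginal}, for all $q,b\ge1$,
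\[
\E\sum_{(z,B)\text{ passing at scale }q}b^{|B|}\le K\exp\bigl(\cC m(b\phi n)^{2/3}\bigr).
\]
\end{lemma}

\begin{proof}
A passing candidate satisfies $\sigma_i\le\ell_i$ for some positive integers $\ell_i$ with $\sum_i\ell_i\le48m$. There are $\binom{48m}{m}\le2^{48m}$ such vectors $\ell$. Fix one, and put $\lambda_i=\sqrt{\ell_i}$.

For a candidate $(z,B)$, write $S_i=A_i(z)\cup B_i$ and $r_i=|S_i|\ge1$. Since $|A_i(z)|\le\|z_i\|^2$, the inequality $\sigma_i\le\ell_i$ implies
\begin{gather}
\bigl|\|z_i\|-q\bigr|\le\lambda_i,\qquad r_i\le(q+\lambda_i)^2+\lambda_i^2q^2\le5\lambda_i^2q^2,\label{eq:det}\\
\sum_{a\in S_i}d_{i,a}(z)\le2r_i\lambda_i/q.\label{eq:rand}
\end{gather}
Only~\eqref{eq:rand} depends on the game.

\emph{Probability for one candidate.} The anchor payoff of player $i$ lies in $[0,1]$. Given its value, \eqref{eq:rand} confines the other $r_i-1$ payoffs in $S_i$ to an $\ell_1$ ball of volume
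\[
\frac{(4r_i\lambda_i/q)^{r_i-1}}{(r_i-1)!}\le e^{r_i}(4\lambda_i/q)^{r_i-1}.
\]
By Assumption~\ref{asm:marginal} at $\pi(z)$, the probability that~\eqref{eq:rand} holds for all $i$ is at most
\begin{equation}\label{eq:prob}
K\prod_i(e\phi)^{r_i}(4\lambda_i/q)^{r_i-1}.
\end{equation}

\emph{Number of candidates.} Fix a player and a set $S_i$, and drop the index from $r_i$ and $\lambda_i$. There are at most $2^r$ choices of $B_i$. For vectors $z_i\in\mathbb Z_{\ge0}^{S_i}$ satisfying~\eqref{eq:det}, the cubes $z_i+[0,1)^{S_i}$ are disjoint. They lie in a spherical shell of thickness at most $2\lambda+\sqrt r$ and outer radius $q+\lambda+\sqrt r\le5\lambda q$. The unit ball of $\R^r$ has volume $\omega_r\le(\cC/\sqrt r)^r$. So the number of these vectors is at most
\begin{equation}\label{eq:shell}
r\omega_r(5\lambda q)^{r-1}(2\lambda+\sqrt r)\le(\cC\lambda/\sqrt r)^rq^{r-1}.
\end{equation}

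\emph{Summation.} Multiply~\eqref{eq:prob} by $b^{|B|}\le\prod_ib^{r_i}$ and sum over the candidates satisfying~\eqref{eq:det}. The sum factors over players, and the powers of $q$ in~\eqref{eq:prob} and~\eqref{eq:shell} cancel. Using $\binom nr\le(en/r)^r$, the factor for player $i$ is at most
\[
\sum_{r\ge1}\Bigl(\frac{\cC b\phi n\ell_i}{r^{3/2}}\Bigr)^r=\sum_{r\ge1}\Bigl(\frac{X_i}r\Bigr)^{3r/2}\le\Bigl(\sum_{r\ge1}\frac{X_i^r}{r!}\Bigr)^{3/2}\le e^{3X_i/2},
\]
where $X_i=(\cC b\phi n\ell_i)^{2/3}$. Finally, $\sum_i\ell_i^{2/3}\le48m$. Taking the product over $i$ and summing over $\ell$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
Let $x^\star$ be an equilibrium and take $z$ from Lemma~\ref{lem:chain}. Cauchy--Schwarz gives $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|$ for probability vectors. Normalizing a vector at most doubles its distance to a unit vector. Hence
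\[
\|\pi(z)-x^\star\|_1\le4\sum_i\bigl\|z_i/q_D-\sqrt{x_i^\star}\bigr\|\le4m\sqrt n/q_D\le\eps.
\]
By~\eqref{eq:lip}, $\pi(z)$ is returned. So the list in (i) is complete.

For the running time, we describe the three operations.
\begin{itemize}
\item \emph{Initialization.} Members of $\mathcal F_0$ have entry sum at most $28m$. We enumerate the $\binom{mn+28m}{28m}\le n^{\cC m}$ nonnegative integer arrays with this property.
\item \emph{Passing guesses.} Given $z$, compute its payoffs in time $n^{O(m)}$. Order the pairs $(i,a)$ by player, then by increasing $d_{i,a}(z)$, then by $a$. Deleting the last pair of $B$ increases no term of~\eqref{eq:score}. The passing sets are therefore closed under taking prefixes. Depth-first search from $\varnothing$ lists them with $\mathrm{poly}(m,n)$ work per set, after one initial test.
\item \emph{Duplicate children.} Maintain the sorted list of distinct integers occurring in $\mathcal F_t$, and store the rank of each entry. Entries of children have the form $2v+j$ with $v$ in this list and $|j|\le2$. Merging five sorted lists gives their ranks. Radix sort on ranks then removes duplicates, with $O(mn)$ work per parent and per generated child.
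\end{itemize}
Let $W_t=\sum_{(z,B)\in\mathcal P_t}5^{|B|}$. Level $t$ takes time $n^{O(m)}(|\mathcal F_t|+W_t)$, and $|\mathcal F_{t+1}|\le W_t$. Lemma~\ref{lem:count} with $b=5$ bounds $\E W_t$. Since $n^{O(m)}\le e^{O(mn^{2/3})}$ and $D+1=O(\log(mn)\log(2/\eps))$, part (i) follows.

In the algebraic variant, Lemma~\ref{lem:chain} shows that $\mathcal S$ contains the support of every equilibrium. Part (ii) follows from Lemmas~\ref{lem:finish} and~\ref{lem:tame}, and Lemma~\ref{lem:count} with $b=m^{\cC_0}$.
\end{proof}

\subsection{Proof of the rounding lemma}\label{sec:round}

Rounding coordinates independently and then normalizing introduces a bias, which can accumulate over players. We remove it by weighting each outcome by its total mass.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{One player.} Write $p=x_i$ and $w_a=q\sqrt{p(a)}$. Choose independent $Y_a\in\{\lfloor w_a\rfloor,\lceil w_a\rceil\}$ with $\E Y_a^2=w_a^2$. With $j=\lfloor w_a\rfloor$,
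\[
\Var(Y_a^2)=(w_a^2-j^2)\bigl((j+1)^2-w_a^2\bigr)=w_a^2-\bigl(w_a^2-j(j+1)\bigr)^2\le q^2p(a).
\]
Thus $W=\|Y\|^2$ has mean $q^2$ and variance at most $q^2$. Define the law of $Z_i$ by
\[
\PP[Z_i=y]=\PP[Y=y]\,\|y\|^2/q^2.
\]
Then $Z_i\ne0$, part (a) holds, and $\E\,\pi(Z)_i(a)=\E Y_a^2/q^2=p(a)$. The expectation in (b) equals $q^{-2}\E[(W-q^2)^2;W>0]\le1$.

Let $g\in\R^n$ satisfy $\langle g,p\rangle=0$. Put
\[
V=\sum_ap(a)g_a^2,\qquad G=\sum_ag_aY_a^2,\qquad H=\sum_ag_a^2Y_a^2.
\]
Then $\E G=0$, $\E G^2\le q^2V$ and $\E H=q^2V$. Cauchy--Schwarz gives $G^2\le WH$. Harris's inequality~\cite{Har} says that an increasing and a decreasing function of independent real variables have nonpositive covariance. Together with Chebyshev's inequality, it gives
\[
\E[H;W<q^2/2]\le q^2V\cdot\PP[W<q^2/2]\le4V.
\]
Splitting according to whether $W\ge q^2/2$, we obtain
\begin{equation}\label{eq:contract}
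\E\langle g,\pi(Z)_i\rangle^2=q^{-2}\,\E[G^2/W;W>0]\le q^{-2}(2V+4V)=\rho V,\qquad\rho:=6/q^2.
\end{equation}

\emph{All players.} Draw the rows independently. By multilinearity, $U_{i,a}(\pi(Z))$ has mean $U_{i,a}(x)$. It remains to bound its variance by $\rho/4$. This is immediate if $\rho\ge1$, so suppose $\rho<1$.

Let $\mathcal T_j$ send $g\in L^2(x_j)$ to the random variable $\langle g,\pi(Z)_j\rangle$. It fixes constants and maps mean-zero functions to mean-zero variables, with norm at most $\sqrt\rho$ by~\eqref{eq:contract}. Take the orthogonal decomposition $f=\sum_{I\subseteq[m]\setminus\{i\}}f_I$ of $f=u_i(a,\cdot)$ under $x_{-i}$. Here $f_I$ depends only on the coordinates in $I$ and has mean zero in each of them. With $\mathcal T=\bigotimes_{j\ne i}\mathcal T_j$, we have $U_{i,a}(\pi(Z))=\mathcal Tf$. The variables $\mathcal Tf_I$ are orthogonal. Operator norms multiply under tensor products, so $\E(\mathcal Tf_I)^2\le\rho^{|I|}\E f_I^2$. Hence
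\[
\Var(\mathcal Tf)\le\rho\sum_{I\ne\varnothing}\E f_I^2=\rho\Var(f)\le\rho/4.\qedhere
\]
\end{proof}

\begin{corollary}[Independent action costs]\label{cor:costs}
In Example~\ref{ex:costs}, a complete list can be computed in expected time $e^{\cC m(Mn)^{2/3}}\log(2/\eps)$. The expected number of equilibria is at most $e^{\cC m(Mn)^{2/3}}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:marginal}(i) with $K=1$ and $\phi=M$. The list has at most $W_{D-1}$ entries, so its expected length is at most $e^{\cC m(Mn)^{2/3}}$ for every $\eps$. The number of equilibria is at most the lower limit of the length along $\eps=1/j$. Apply Fatou's lemma.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Listing]\label{thm:count}
There is a universal $c>0$ such that the following hold for all $m\ge2$, all sufficiently large $n$, and $\eps\le1/n$.
\begin{enumerate}
\item[(i)] For some random game satisfying Assumption~\ref{asm:joint} with $M=8$, every complete list has at least $2^{cmn/\log n}$ entries.
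\item[(ii)] For every $2\le M\le\sqrt n$ there is a baseline game for which, with independent costs uniform on $[0,1/M]$, the shortest complete list has expected length at least $2^{cm(Mn)^{2/3}}$.
\end{enumerate}
\end{theorem}

With Corollary~\ref{cor:costs}, part (ii) shows that the largest expected number of equilibria in Example~\ref{ex:costs} is $2^{\Theta(m(Mn)^{2/3})}$ in this range of $M$.

For a single equilibrium we use the randomized form of Conjecture~2.1 of~\cite{Gol}. It combines the PCP and exponential-time conjectures for PPAD~\cite{BPR}. A proof of the former has been announced~\cite{OAI}; we do not rely on it.

\begin{conjecture}\label{conj}
There are constants $\eps_0,\delta_0>0$ for which the following task needs randomized time $2^{\widetilde\Omega(k)}$. Given a bipartite polymatrix game of maximum degree $3$ with $k$ two-action players on each side, find a profile in which all but a $\delta_0$ fraction of the players have regret at most $\eps_0$.
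\end{conjecture}

Take $\eps(N)=N^{-\gamma}$ in Theorem~1.1 of~\cite{Gol}. That theorem is proved by a reduction, so it applies to randomized algorithms under this form of the conjecture.

\begin{theorem}[Golowich~\cite{Gol}]\label{thm:gol}
Assume Conjecture~\ref{conj}. For $0<\gamma<1/2$ and $\tau<2\gamma$, no randomized algorithm finds an $N^{-\gamma}$-Nash equilibrium of every $N\times N$ game in time $2^{O(N^\tau)}$.
\end{theorem}

Since the conjecture concerns Turing machines, statements that assume it refer to machines that request payoffs to any desired precision and pay for the bits they read. Our reductions generate the bits of the random costs on demand. They also work in the real-number model.

\begin{theorem}[Finding one equilibrium]\label{thm:hard}
Let $m=2$.
\begin{enumerate}
\item[(i)] Fix $\gamma>0$. Suppose an algorithm finds an $n^{-\gamma}$-Nash equilibrium in expected time $2^{o(n/\log n)}$ whenever Assumption~\ref{asm:joint} holds with $M=8$. Then $N^{-\gamma}$-Nash equilibria of worst-case $N\times N$ games can be found in expected time $2^{o(N)}$. Under Conjecture~\ref{conj}, for $\gamma\ge1/2$, the smoothed problem has no algorithm with expected time $2^{O(n^{1-c})}$ for any $c>0$.
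\item[(ii)] Under Conjecture~\ref{conj}, for every $c>0$, no algorithm finds an $n^{-1/3}$-Nash equilibrium in expected time $2^{O(n^{2/3-c})}$ for all baseline games with independent costs uniform on $[0,1/2]$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:count}}\label{sec:count}

\paragraph{Padding.} Let $G$ be an $N\times N$ game with payoffs in $[0,1]$. Let $0<\sigma\le1/8$ and $n\ge N\log(1/\sigma)$. Give each player $n-N$ additional dummy actions. An original action has baseline payoff $3/4+G_i/4$ against original actions and $3/4$ against dummies; its cost is uniform on $[0,\sigma]$. A dummy has baseline payoff $1/4$, and its cost is uniform on $[0,1/4]$. The costs are independent, with joint density at most $\sigma^{-2N}4^{2n}\le8^{2n}$. So Assumption~\ref{asm:joint} holds with $M=8$. Original actions always pay at least $5/8$, and dummies at most $1/4$.

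\begin{proof}[Proof of part (i)]
Pad the game whose two payoff matrices are the identity, with $N=\lfloor n/\log(8n)\rfloor$ and $\sigma=1/(8N)$. For nonempty $J\subseteq[N]$, let $\bar c_i$ be the average of $c_{i,a}$ over $J$. Let the opponent of $i$ play each $a\in J$ with probability
\[
1/|J|+4(c_{i,a}-\bar c_i)\ge1/(2N).
\]
These probabilities sum to one. Each action in $J$ pays player $i$ exactly $3/4+1/(4|J|)-\bar c_i>3/4$, and every other action pays at most $3/4$. This gives $2^N-1$ equilibria at pairwise distance at least $1/N>2\eps$. Each needs its own entry in a complete list.

For larger $m$, take $\lfloor m/2\rfloor$ independent copies, and give a leftover player only dummy actions. The numbers of equilibria multiply.
\end{proof}

For part (ii), we need a game with $O(N)$ actions that keeps exponentially many equilibria under noise of order $N^{-1/2}$. The argument above tolerates only order $1/N$. We amplify the coordination payoff through auxiliary actions, using two lemmas.

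\begin{lemma}[A Hadamard matrix with trivial cube]\label{lem:had}
If $N$ is a power of $4$, there is an orthogonal $N\times N$ matrix $Q$ with entries $\pm N^{-1/2}$ and $Q^2=Q^\top$.
\end{lemma}

\begin{proof}
The matrix
\[
Q_4=\frac12\begin{pmatrix}-1&-1&-1&-1\\1&-1&-1&1\\1&1&-1&-1\\1&-1&1&-1\end{pmatrix}
\]
is orthogonal and satisfies $Q_4+Q_4^\top=-I$. Hence $Q_4^2=-I-Q_4=Q_4^\top$. Take tensor powers.
\end{proof}

\begin{lemma}[Few envelopes]\label{lem:env}
For $R\ge1$ there is a set $\mathcal E_R\subset\R^N$ of at most $2^{N/10}$ vectors, each of norm at most $12R\sqrt N$, with the following property. Whenever $\|v\|\le R\sqrt N$, some $w\in\mathcal E_R$ has $w_j\ge|v_j|+1$ for all $j$.
\end{lemma}

\begin{proof}
Take the vectors $w_j=1+10R\sqrt{k_j+1}$, where the $k_j$ are nonnegative integers with sum at most $N/100$. Their norms are at most $(1+10R\sqrt{1.01})\sqrt N$. Their number is $\binom{N+\lfloor N/100\rfloor}{N}\le(101e)^{N/100}\le2^{N/10}$. Given $v$, choose $k_j=\lfloor v_j^2/(100R^2)\rfloor$.
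\end{proof}

\begin{proof}[Proof of part (ii)]
First let $m=2$. Let $N$ be the largest power of $4$ with $N\le10^{-4}(Mn)^{2/3}$. For large $n$ we have $4\le N\le10^{-4}n$. Put $\kappa=1/(8000\sqrt N)$.

\emph{The baseline games.} Divide each player's actions into $2N+1$ types: one neutral, $N$ main and $N$ auxiliary. Each type gets at least $L=\lfloor n/(2N+1)\rfloor\ge n/(6N)$ actions. Write the opponent's total probabilities on the main and auxiliary types as $\eta/(1000N)$ and $\xi/(1000N)$, with $\eta,\xi\in\R_{\ge0}^N$. For parameters $\beta\in\mathcal E_2$ and $\theta\in\mathcal E_{54}$, give each player the baseline payoffs
\[
\begin{array}{ll}
\text{neutral type:}&3/4,\\[2pt]
\text{main type }j:&3/4+\kappa\,\bigl(Q(\xi-\theta)-\beta\bigr)_j,\\[2pt]
\text{auxiliary type }j:&3/4+\kappa\,\bigl(Q\eta-Q^\top(\xi-\theta)\bigr)_j.
\end{array}
\]
These are affine in the opponent's strategy, so they define a bimatrix game. Against a pure action, each differs from $3/4$ by at most $\kappa(1000+648+24)\sqrt N\le1/4$. Since $M\ge2$, the perturbed payoffs lie in $[0,1]$.

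\emph{The effective noise.} The profiles we construct use only a cheapest action of each type. Its cost is a minimum of at least $L$ uniform variables, so its second moment is at most $2/(ML)^2$. For player $i$, let $\kappa\zeta^i_j$ be the cheapest cost of main type $j$ minus the cheapest neutral cost. Define $\kappa\chi^i_j$ in the same way for auxiliary type $j$. We have
\[
ML\kappa\ge\frac{Mn}{48000N^{3/2}}\ge8.
\]
Costs are nonnegative, so each $\zeta^i_j$ and $\chi^i_j$ has second moment at most $4/(ML\kappa)^2\le1/16$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:noise}
\sum_{i=1}^2\bigl(\|\zeta^i\|^2+\|\chi^i\|^2\bigr)\le N.
\end{equation}

\emph{An equilibrium for each pattern.} An equilibrium has \emph{pattern} $J\subseteq[N]$ if both players give probability at least $1/(1000N)$ to each main type in $J$, and zero to the other main types. We claim that, under~\eqref{eq:noise}, every $J$ is a pattern for some choice of $(\beta,\theta)$.

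Put $g^i=\zeta^i+Q^\top\chi^i$. With entrywise absolute values, $\||g^1|+|g^2|\|\le2\sqrt N$. Choose $\beta\in\mathcal E_2$ with $\beta_j\ge|g_j^i|+1$ for all $i,j$. Define
\[
\eta_j^i=\mathbf 1_{\{j\in J\}}(\beta_j+g_j^i),\qquad h^i=Q^\top\eta^i-Q\chi^i.
\]
Then $\|\eta^i\|\le26\sqrt N$ and $\|h^i\|\le27\sqrt N$. Choose $\theta\in\mathcal E_{54}$ with $\theta_j\ge|h_j^1|+|h_j^2|+1$, and put $\xi^i=\theta+h^i$. The vectors $\eta^i,\xi^i$ are nonnegative, and
\[
\|\eta^i\|_1+\|\xi^i\|_1\le(26+648+27)N<1000N.
\]
Let the opponent of $i$ play $(\eta^i,\xi^i)/(1000N)$, with the remaining probability on the neutral type.

Subtract player $i$'s best neutral payoff from the best payoff of each type, and divide by $\kappa$. Since $Q^2=Q^\top$ and $(Q^\top)^2=Q$, the results are
\[
\begin{array}{ll}
\text{auxiliary types:}&Q\eta^i-Q^\top h^i-\chi^i=0,\\[2pt]
\text{main types:}&Qh^i-\beta-\zeta^i=\eta^i-\beta-g^i.
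\end{array}
\]
The last vector is zero on $J$ and at most $-1$ elsewhere. Both players therefore use only best responses. Since $\eta_j^i\ge1$ on $J$, the claim follows.

\emph{Fixing the baseline.} There are at most $2^{N/5}$ pairs $(\beta,\theta)$, and their set does not depend on the costs. Summed over these pairs, the expected number of patterns is at least $\frac34\,2^N$. So one fixed pair has at least $\frac34\,2^{4N/5}\ge2^{N/2}$ patterns in expectation. Equilibria with different patterns are at distance at least $1/(1000N)\ge10/n>2\eps$, and need different list entries.

For larger $m$, use $\lfloor m/2\rfloor$ copies of this baseline, and give a leftover player constant baseline payoff $1$. The costs in different copies are independent, so the expected numbers of patterns multiply. Since $N=\Theta((Mn)^{2/3})$, the bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

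\begin{proof}
Let $G$ be an $N\times N$ game with payoffs in $[0,1]$ and $N$ large. We may assume $c<1/2$.

(i) Pad $G$ with $\sigma=N^{-\gamma}/56$ and $n=\lceil N\log(1/\sigma)\rceil=\Theta(N\log N)$. Then $n^{-\gamma}\le\sigma$, so the algorithm returns a $\sigma$-Nash equilibrium. Dummies lose at least $3/8$, so each player gives them probability at most $3\sigma$. Move this probability to an original action. By~\eqref{eq:lip}, the regret is now at most $13\sigma$. Removing the costs adds at most $\sigma$, and undoing the scaling multiplies regret by $4$. We obtain an $N^{-\gamma}$-Nash equilibrium of $G$.

Since $n/\log n=\Theta(N)$, this proves the first claim. Expected time $2^{O(n^{1-c})}$ would similarly give expected time $2^{O(N^{1-c/2})}$ for $N^{-1/2}$-Nash equilibria. This contradicts Theorem~\ref{thm:gol} for an accuracy exponent close enough to $1/2$.

(ii) Fix $0<\gamma<1/2$ and put $\eps=N^{-\gamma}$. Take the baseline $(1+G)/2$ with $L=\lceil2\eps^{-1}\ln(8N)\rceil$ copies of each action. Thus $n=NL=\Theta(N^{1+\gamma}\log N)$. With probability at least $1-2N(1-\eps/2)^L\ge3/4$, every action has a copy of cost at most $\eps/4$. Also $n^{-1/3}\le\eps/4$, because $(1+\gamma)/3>\gamma$.

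Run the algorithm and merge the copies to get a profile $x$ of $G$. On the event above, compare each player's payoff with a deviation to the cheapest copy of $a$. Since costs are nonnegative,
\[
\tfrac12\bigl(1+G_i(x)\bigr)\ge\tfrac12\bigl(1+G_i(a,x_{-i})\bigr)-\eps/4-\eps/4.
\]
So $x$ is an $\eps$-Nash equilibrium of $G$. Check this and repeat with fresh costs if necessary. The expected time is $2^{O((N^{1+\gamma}\log N)^{2/3-c})}$. For $\gamma$ close enough to $1/2$ we have $(1+\gamma)(2/3-c)<2\gamma$, contradicting Theorem~\ref{thm:gol}.
\end{proof}

\end{document}
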